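# Saddle-path stability and small aggregate shocks in the continuous-time Aiyagari model with two income states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-dependent Aiyagari Mean Field Game near a steady state, with CRRA utility, a borrowing constraint and two-state Poisson income of arbitrary persistence. We prove that all intertemporal marginal propensities to consume of this economy are nonnegative. A maximum principle in time then shows that the linearized equilibrium system is determinate when risk aversion is at most one and an explicit inequality holds. The inequality is automatic for logarithmic utility without borrowing. For every risk aversion above one, determinacy fails for some parameters. At any determinate steady state we prove that the nonlinear transition exists, is locally unique and converges exponentially. We also prove that the economy with small bounded productivity shocks, independent of individual income, has a locally unique equilibrium, given to first order by superposing deterministic impulse responses.

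## 1. Introduction

This paper concerns the dynamics of the model of Aiyagari [6], in the Mean Field Game (MFG) form of Achdou, Han, Lasry, Lions and Moll [2]. Given an interest rate $r_t$ and a wage $w_t$, a household maximizes
$$
\mathbb E\int_0^\infty e^{-\rho t}u(c_t)\,dt\quad\text{subject to}\quad \dot x_t=r_tx_t+w_ty_{j_t}-c_t,\qquad x_t\ge\underline x=-b. \tag{1.1}
$$
Here $u'(c)=c^{-\gamma}$, and $j_t\in\{1,2\}$ jumps from $j$ to $\bar\jmath=3-j$ at rate $\lambda_j$. Aggregate labor $N$ is the stationary mean of $y_{j_t}$, and capital $K_t$ is mean wealth. With productivity $A_t$,
$$
r_t=\alpha A_t(K_t/N)^{\alpha-1}-\delta. \tag{1.2}
$$
We treat two closures, indexed by $\vartheta$.

**Fixed wage ($\vartheta=0$):** $w_t=1$, as in Camilli, Tang and Zhou [12].

**Competitive wage ($\vartheta=1$):** $w_t=(1-\alpha)A_t(K_t/N)^\alpha$, as in [6].

When $A$ is deterministic, the value functions $v_j$ and wealth distributions $m_j$ are described by the state-constrained system
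$$
\begin{cases}
\rho v_j=\partial_tv_j+\sup_{c\ge0}\{u(c)+(r_tx+w_ty_j-c)\partial_xv_j\}+\lambda_j(v_{\bar\jmath}-v_j),\\
\partial_tm_j+\partial_x[(r_tx+w_ty_j-c_j)m_j]=\lambda_{\bar\jmath}m_{\bar\jmath}-\lambda_jm_j .
\end{cases}\tag{1.3}
$$
When $A$ is random and independent of individual income, we obtain a continuous-time version [3, 5] of the model of Krusell and Smith [20].

In [12], system (1.3) is solved numerically on $[0,T]$, with the stationary value function as terminal condition. Such a computation presupposes that a transition to the steady state exists, that it is isolated, and that the choice of $T$ hardly matters. Perturbation methods [5, 8, 11] further presuppose that the response to an unexpected ("MIT") shock describes the economy with aggregate risk to first order. Our purpose is to prove these statements for small shocks.

The well-posedness of the time-dependent problem was raised in [1]. Ambrose [7] treats short horizons for a relaxed system, away from the borrowing limit. In discrete time, existence with aggregate shocks is proved in [13, 21], and uniqueness of recursive equilibria is studied in [24]. The steady state is unique when $\gamma\le1$ and borrowing is excluded [2]. Walsh [25] constructs a discrete-time example with $\gamma=3$ and three steady states, and notes how little is known about stability. For linearized models there are determinacy criteria [9, 17, 23], which are usually evaluated numerically.

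The closest work is that of Ndiaye [22] on the Huggett model. He proves that transitions are unique if aggregate consumption has an intertemporal gross substitutes property. With uninsured risk, he proves that property at the date where two candidate equilibria separate, and checks it numerically at interior dates. The use of gross substitutes to obtain determinacy goes back at least to [18].

Our first contribution is a sign theorem at the steady state, valid for every $\gamma$ under the standing assumptions (2.1). To first order, a rise in wages at any date weakly raises aggregate consumption at every date (Theorem 3.3). In the language of [10], the intertemporal marginal propensities to consume are nonnegative. The proof writes the response as a sum of covariances, and rests on the fact that $v_1''/v_2''$ decreases with wealth. For $\gamma\le1$ and $b=0$, it gives the infinitesimal gross substitutes property at the steady state, at all dates.

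Our second contribution is determinacy. Consider a steady state with capital $K^*$, prices $(r,w)$ and consumption $\bar c=wN+rK^*$. Set
$$
D=\frac{K^*}{(1-\alpha)(r+\delta)},\qquad k_0=\frac{b+\vartheta K^*y_1/N}{wy_1-rb}.
$$
Theorem 4.3 shows that the steady state is determinate, in the sense of Definition 4.1, if
$$
\gamma\le1\qquad\text{and}\qquad D(1+rk_0)\ge(1-\vartheta)K^*k_0+\bar c\,k_0^2/\gamma. \tag{G}
$$
Without borrowing, (G) reduces to $\gamma\le1$ for the fixed wage and to $\alpha\le\gamma\le1$ for the competitive wage. The size and persistence of income risk are then unrestricted. The bound $\gamma\le1$ cannot be raised uniformly in the other parameters (Proposition 6.1).

Our third contribution is the passage to the nonlinear and stochastic economy (Theorem 5.2). It holds at every determinate steady state, whatever the value of $\gamma$. The difficulty is that the distribution has a Dirac mass at the borrowing limit, where the consumption function has infinite slope.

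The results are local and use the two-state structure. For $\gamma>1$, the range considered in [12], determinacy remains a hypothesis. We do not study discretization errors.

The paper is organized as follows. Section 2 gives a comparison principle for optimal plans and properties of the stationary policy. Section 3 introduces the linearized system and proves the sign theorem. Section 4 treats determinacy and Section 5 the nonlinear problem. Section 6 contains examples.

## 2. Optimal saving under the state constraint: theoretical aspects

We fix a steady state with productivity $A^*$, capital $K^*$, prices $\Pi^*=(r,w)$ and distribution $m^*$. Our standing assumptions are
$$
\begin{aligned}
&(i)\quad \rho,\gamma,\lambda_1,\lambda_2>0,\quad 0<y_1<y_2,\quad 0<\alpha<1,\quad \delta\ge0,\quad b\ge0;\\
&(ii)\quad K^*>0\quad\text{and}\quad \eta:=\rho-r>0;\\
&(iii)\quad e_j:=wy_j-rb>0;\\
&(iv)\quad \kappa:=r+\eta/\gamma>0 .
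\end{aligned}\tag{2.1}
$$

**Remark 2.1.** Condition (iii) says that a household at the limit can pay its interest. Condition (iv) follows from (ii) when $\gamma\le1$ or $r\ge0$. The number $\kappa$ is the propensity to consume of a household without labor income.

From now on wealth is measured from the borrowing limit. The budget becomes
$$\dot X_t=r_tX_t+e_t-c_t,\qquad X_t\ge0,\qquad e_t=w_ty_{j_t}-r_tb .$$

We work on a product space $\Omega^0\times\Omega^1$. The first factor carries an arbitrary filtration $(\mathcal G_t)$ satisfying the usual conditions, and prices $\Pi=(r_t,w_t)$ are $\mathcal G$-progressive. The second carries the stationary chain $j_t$ and the initial wealth. Households observe both factors. We write $\mathbb E_t$ for their conditional expectation and $\mathbb E^1$ for integration over $\Omega^1$.

Initial distributions have bounded support and the stationary income marginal. We realize them all by the quantile coupling given $j_0$. Then $\mathbb E|X_0-\tilde X_0|=W(m_0,\tilde m_0)$, where $W$ is the sum over $j$ of the $L^1$ distances between distribution functions. An *equilibrium* is a $\mathcal G$-progressive process $K$ such that the optimal plan for the resulting prices satisfies $K_t=\mathbb E^1X_t-b$.

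We always assume $\|\Pi-\Pi^*\|_\infty\le\varepsilon$, with $\varepsilon$ so small that $\rho-r_t\ge\eta/2$ and $e_t\ge e_1/2$. We set $\Lambda_{t,s}=\exp(-\int_t^s(\rho-r_\tau)d\tau)$. A *weight of rate $\beta$* is a deterministic function $\varpi\ge0$ such that
$$\varpi(s)\le e^{\beta|t-s|}\varpi(t)\quad\text{for all }s,t.$$
All weights have rate at most $\beta_0=\frac14\min(\eta,\eta/\gamma,\kappa)$. Constants $C$ do not depend on the weight, the prices or the filtration.

The following optimality conditions are of a classical type, see [15].

**Lemma 2.2.** *There is a unique optimal plan. It satisfies $c\ge e_1/2$, and $U_t=\Lambda_{0,t}u'(c_t)$ has a version that is a càdlàg supermartingale whose compensator increases only on $\{X=0\}$.*

*Proof.* Feasible plans satisfy $\frac d{dt}(e^{-\rho t}X)\le e^{-\rho t}(e_t-c_t)$, so $\mathbb E\int e^{-\rho t}c\,dt\le C$. Since $u^+$ is sublinear, Komlós' theorem and Fatou's lemma give a maximizer. It is unique by strict concavity.

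Let $\underline c=e_1/2$. Let $Q\ge0$ solve $\dot Q=r_tQ+\underline c-c$, reflected at $0$, with $Q_0=0$. The plan with wealth $X-Q$ consumes $\tilde c=\underline c$ when $Q>0$ and $\tilde c=\max(c,\underline c)$ when $Q=0$. It is feasible because $e_t\ge\underline c$. Moreover $u(\tilde c)-u(c)\ge u'(\underline c)(\tilde c-c)$, and
$$\int_0^Te^{-\rho t}(\tilde c-c)\,dt=e^{-\rho T}Q_T+\int_0^Te^{-\rho t}(\rho-r_t)Q_t\,dt\ge0 .$$
Hence $c=\tilde c\ge\underline c$, and $U$ is bounded.

Now add to $X$ a small multiple of $\zeta_te^{\int_0^tr_s ds}$, where $\zeta\ge0$ is adapted, Lipschitz and supported in a compact subset of $(0,\infty)$. Optimality gives $\mathbb E\int U\dot\zeta\,dt\ge0$. Therefore $U$ agrees almost everywhere with a càdlàg supermartingale, the monotone limit of $\mathbb E_t[h^{-1}\int_t^{t+h}U]$ as $h\downarrow0$. If $L$ is its compensator, then $\mathbb E\int U\dot\zeta\,dt=\mathbb E\int\zeta\,dL$. For $\zeta=\theta(t)X_te^{-\int_0^tr_sds}$ with $\theta\in C_c^1(0,\infty)$, variations of both signs are feasible. Thus $\int X\,dL=0$. ∎

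**Lemma 2.3 (comparison).** *Let $(X,c)$ be a feasible plan with the properties in Lemma 2.2. On $[t,\infty)$, let $\hat X\ge0$ be absolutely continuous and $\hat c\ge e_1/2$ càdlàg, both adapted. Assume that*
$$\dot{\hat X}_s\le r_s\hat X_s+e_s-\hat c_s+\varpi(s),$$
*and that $\Lambda_{t,s}u'(\hat c_s)-\int_t^s\Lambda_{t,\tau}\varpi(\tau)d\tau$ is a supermartingale. Then $u'(c_t)\le u'(\hat c_t)+C\varpi(t)$ on $\{X_t\ge\hat X_t\}$.*

*Proof.* Let $\tau=\inf\{s\ge t:c_s\ge\hat c_s-\varpi(s)\}$. The budget inequalities give $X>\hat X\ge0$ on $(t,\tau]$, so $U$ is a martingale on $[t,\tau]$. If $\tau<\infty$, right continuity gives $u'(c_\tau)-u'(\hat c_\tau)\le C\varpi(\tau)$. Optional stopping at $\tau\wedge T$ yields
$$u'(c_t)-u'(\hat c_t)\le C\varpi(t)+Ce^{-\eta(T-t)/2}.$$
Let $T\to\infty$. ∎

Taking $\varpi=0$ shows that the properties in Lemma 2.2 characterize the optimal plan. Let $\mathsf c_t(x)$ be the consumption at time $t$ of the optimal plan restarted at $t$ with wealth $x$. Then $c_t=\mathsf c_t(X_t)$. The concavity in the next statement is a continuous-time form of [14].

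**Corollary 2.4.** *The function $\mathsf c_t$ is concave, and its slopes are at least $\kappa_\varepsilon:=\operatorname{ess\,inf}\,(r_s+(\rho-r_s)/\gamma)\ge\kappa-C\varepsilon$.*

*Proof.* The map $(U,\tilde U)\mapsto(U^{-1/\gamma}+\tilde U^{-1/\gamma})^{-\gamma}$ is concave and increasing. So a positive combination of two consumption streams has a supermartingale discounted marginal utility whenever both streams do. Lemma 2.3, applied with $\varpi=0$ to a convex combination of two optimal plans, gives concavity.

For the slope, start from the optimal plan with wealth $x$. Add $z\Lambda_{t,s}^{1/\gamma}$ to its wealth and $\kappa_\varepsilon z\Lambda_{t,s}^{1/\gamma}$ to its consumption, with $z>0$. The added stream has constant discounted marginal utility, and the budget inequality holds. The lemma gives $\mathsf c_t(x+z)\ge\mathsf c_t(x)+\kappa_\varepsilon z$. ∎

At the prices $\Pi^*$, the Markov property gives $\mathsf c_t(x)=c_{j_t}(x)$. We put $s_j=rx+e_j-c_j$ and $p_j=u'(c_j)$, and denote the stationary wealth process by $X^*$. The next facts are essentially known [2, 4]. We include a proof that covers all of (2.1).

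**Proposition 2.5.**

1. *The functions $c_j$ are continuous and concave, $c_j'\ge\kappa$, and $c_1\le c_2$.*
2. *We have $s_1(0)=0$ and $s_1<0$ on $(0,\infty)$. Also $s_2(0)>0$, and $s_2$ has a unique zero $\bar x$. Almost surely $X_t^*<\bar x$.*
3. *On $(0,\bar x)$ the $c_j$ are smooth, and*
$$s_jp_j'=(\eta+\lambda_j)p_j-\lambda_jp_{\bar\jmath}. \tag{2.2}$$
4. *The slope $c_2'$ is bounded. For some $\nu>0$, $|s_1(x)|\sim\sqrt{2\nu x}$ and $c_1'(x)\sim\sqrt{\nu/(2x)}$ as $x\to0$.*
5. *$\mathbb E[c'_{\bar\jmath_t}(X_t^*)]<\infty$.*

*Proof.* Concavity and the slope bound come from Corollary 2.4. In particular $s_j'\le-\eta/\gamma$. Coupling two income chains monotonically and applying Lemma 2.3 gives $c_1\le c_2$.

Let $x(t)$ be the optimal path in state $j$ before the first switch. By Lemma 2.2, the function
$$e^{-(\eta+\lambda_j)t}p_j(x(t))+\int_0^t\lambda_je^{-(\eta+\lambda_j)\tau}p_{\bar\jmath}(x(\tau))\,d\tau$$
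is right-continuous and nonincreasing, and it is constant while $x(t)>0$.

Suppose that $c_j(0+)>c_j(0)$. If $c_j(0+)>e_j$, nearby paths reach $0$ and this function jumps upward. Otherwise $c_j(0)<e_j$, so the path leaves $0$ at once, which contradicts right continuity. Thus $c_j$ is continuous.

The same function gives (2.2) wherever $x>0$ and $s_j(x)\ne0$. It also shows that the right side of (2.2) vanishes at a positive zero of $s_j$, and is nonnegative at $0$ if $s_j(0)=0$. For $j=1$ this right side is at least $\eta p_1>0$. Hence $s_1<0$ on $(0,\infty)$, and feasibility gives $s_1(0)=0$.

If $s_2(0)=0$, all wealth tends to $0$, contrary to $K^*>0$. So $s_2(0)>0$ and $\bar x$ exists. The set $[0,\bar x)$ is invariant and is reached almost surely. This proves 2 and 3.

Letting $x\to0$ in (2.2) gives $c_2'(0+)<\infty$ and $c_1'|s_1|\to\nu>0$. Thus $(s_1^2)'\to2\nu$, which proves 4.

For 5, only the event $\{j_t=2,\ X^*_t\le\bar x/2\}$ matters. Each spell in state 2 contributes at most $c_1(\bar x/2)/s_2(\bar x/2)$ to the time integral of $c_1'(X^*)$ on this event. The number of spells per unit time has finite mean. ∎

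Fix $R>\bar x$. We write $\Delta$ for the difference between quantities attached to two price processes $\Pi$ and $\tilde\Pi$.

**Proposition 2.6.** *For small $\varepsilon$, the interval $[0,R]$ is invariant. If $|\Delta\Pi_t|\le\varpi(t)$, then $|\mathsf c_t-\tilde{\mathsf c}_t|\le C\varpi(t)$ on $[0,R]$, and*
$$|\Delta X_t|\le e^{-2\beta_0t}|\Delta X_0|+C\varpi(t). \tag{2.3}$$

*Proof.* An optimal plan for $\tilde\Pi$ with bounded wealth satisfies the hypotheses of Lemma 2.3 for $\Pi$, with weight $C\varpi$. Taking $\tilde\Pi=\Pi^*$ gives $\mathsf c_t\ge c_{j_t}-C\varepsilon$ on $[0,R+1]$. So the drift is negative on $[R,R+1]$, and $[0,R]$ is invariant.

The lemma now applies in both directions and gives $|u'(\mathsf c_t)-u'(\tilde{\mathsf c}_t)|\le C\varpi(t)$. The case $\tilde\Pi=\Pi^*$ shows that the policies are bounded, so the bound passes from $u'(\mathsf c)$ to $\mathsf c$.

Let $\varsigma_t\ge\kappa-C\varepsilon$ be the slope of the chord of $\mathsf c_t$ between $X_t$ and $\tilde X_t$. Then
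$$\Delta c_t=\varsigma_t\Delta X_t+O(\varpi),\qquad \tfrac d{dt}|\Delta X_t|\le-(\varsigma_t-r_t)|\Delta X_t|+C\varpi. \tag{2.4}$$
Since $\varsigma_t-r_t\ge2\beta_0$, (2.3) follows. ∎

## 3. The linearized system

In this section the state space is $[0,\bar x)\times\{1,2\}$, and $\Gamma=(0,1)$ is the constrained state, with stationary mass $\mu_1$. We drop the index $j$ from functions of the state. We write $\langle f\rangle$ for the stationary mean and $[f]=f_2-f_1$. A function is *increasing* if it is nondecreasing in both $x$ and $j$.

### 3.1 A monotone semigroup

Let $a=-p'=\gamma c^{-\gamma-1}c'$, the curvature of the stationary value function. It is comparable to $c'$. Differentiating (2.2) gives
$$s_ja_j'=(\eta-r+c_j'+\lambda_j)a_j-\lambda_ja_{\bar\jmath}. \tag{3.1}$$

**Lemma 3.1.** *The ratio $\psi=a_1/a_2$ is strictly decreasing on $(0,\bar x)$.*

*Proof.* Let $\pi_j=-a_j'/a_j$. It is positive, because $c_j$ is concave with $c_j'>0$. By (3.1),
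$$
\pi_1=\frac{\eta-r+c_1'+\lambda_1-\lambda_1/\psi}{|s_1|},\qquad
\pi_2=\frac{\lambda_2\psi-\lambda_2-\eta+r-c_2'}{s_2},\qquad(\log\psi)'=\pi_2-\pi_1 .
$$
Consider a point where $\psi'=0$. There the first numerator has derivative $c_1''\le0$, and the second has derivative $-c_2''\ge0$. Since $|s_1|'>0>s_2'$, we get $\pi_1'<0<\pi_2'$. So $(\log\psi)''>0$ at every critical point.

Consequently, if $\psi'(x_0)\ge0$, then $\psi'>0$ on $(x_0,\bar x)$. The numerator of $\pi_2$ then stays above its positive value at $x_0$, while $s_2(x)\le C(\bar x-x)$. Hence $\int^{\bar x}\pi_2=\infty$ and $a_2(\bar x-)=0$. This contradicts $c_2'\ge\kappa$. ∎

Along the dynamics at prices $\Pi^*$, set
$$\mathcal E_{\tau,t}=\exp\Big(-\int_\tau^t(c'-r)\Big).$$
If the path visits $\Gamma$ during $[\tau,t]$, we set $\mathcal E_{\tau,t}$, and any product containing it, equal to zero. This is the natural limit: in state 1 we have $\frac d{dt}\log|s_1|=r-c'$, so the integral diverges as the path reaches $\Gamma$.

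For $0\le\beta<\eta/\gamma$ we have $c'\le C_\beta(c'-r-\beta)$. Therefore, on every path,
$$
\mathcal E_{\tau,t}\le e^{-\eta(t-\tau)/\gamma},\qquad
\int_{\tau\le t}e^{\beta(t-\tau)}\mathcal E_{\tau,t}\,c'_\tau\,d\tau\le C_\beta,\qquad\int_{t\ge\tau}e^{\beta(t-\tau)}\mathcal E_{\tau,t}\,c'_t\,dt\le C_\beta. \tag{3.2}
$$
Define
$$
S_\theta f(x,j)=\frac{e^{-\eta\theta}}{a_j(x)}\,\mathbb E_{x,j}\big[\mathcal E_{0,\theta}\,(af)(X_\theta,j_\theta)\big],\qquad P_\theta=e^{-r\theta}S_\theta .
$$
Both $S_\theta f$ and $aS_\theta f$ are taken to vanish at $\Gamma$.

**Lemma 3.2.** *The semigroup $S_\theta$ preserves the cone of nonnegative increasing functions. For $0\le\beta<\eta/\gamma$,*
$$\int_0^\infty e^{(\eta+\beta)\theta}S_\theta1\,d\theta\le \frac{C_\beta}a,\qquad S_\theta1\le C_\beta e^{-(\eta+\beta)\theta}. \tag{3.3}$$
*Moreover*
$$\int_0^\infty P_\theta c\,d\theta=\frac c{c'},\qquad\int_0^\infty P_\theta(c-e)\,d\theta=x. \tag{3.4}$$

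*Proof.* Put $\hat\lambda_j=\lambda_ja_{\bar\jmath}/a_j$. By (3.1), before the path reaches $\Gamma$,
$$
e^{-\eta\theta}\mathcal E_{0,\theta}\frac{a(X_\theta,j_\theta)}{a_j(x)}=\exp\Big(\int_0^\theta(\lambda-\hat\lambda)\Big)\prod_{\text{switches}}\frac{\hat\lambda}{\lambda}.
$$
This is the likelihood ratio of the process with the same drifts $s_j$ and switching rates $\hat\lambda_j$. That process does not explode, since $\hat\lambda_1$ is bounded and $\hat\lambda_2$ is integrable at $0$. So $S_\theta$ is its transition semigroup, killed at $\Gamma$.

By Lemma 3.1, the upward rate $\hat\lambda_1=\lambda_1/\psi$ increases with $x$, and the downward rate $\hat\lambda_2=\lambda_2\psi$ decreases. Also $s_1<s_2$. Drive two copies by thinning the same two Poisson measures, one for each direction of switching. The order $x\le x'$, $j\le j'$ is then preserved, and the upper copy is not killed first. This proves the first claim.

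The first bound in (3.3) follows from (3.2). The second follows from the first, since $S_\theta1\le1$ is nonincreasing in $\theta$.

Next, $aP_\theta c=\gamma\,\mathbb E[e^{-\eta\theta}p\;c'e^{-\int_0^\theta c'}]$. Until $\Gamma$ is reached, $e^{-\eta\theta}p$ is a bounded martingale, and $c'e^{-\int c'}d\theta$ has total mass one. Thus $a\int P_\theta c\,d\theta=\gamma p=ac/c'$. The last identity is the expectation of $\frac d{d\theta}(e^{-r\theta}X)=e^{-r\theta}(e-c)$ for the killed process. ∎

### 3.2 The aggregate consumption response

Let $f$ be a bounded function of the state, and let $\varphi$ be deterministic with $|\varphi(t)|\le Ce^{\rho t}$. Consider the lump-sum income perturbation $f(X_t^*,j_t)\varphi(t)$, together with a change $\varrho X_0^*$ of initial wealth, where $\varrho\in\mathbb R$. Define
$$
h_t=\int_0^\infty P_\theta f\;\varphi(t+\theta)\,d\theta,\qquad
\xi_t=\varrho\,\mathcal E_{0,t}X^*_0+\int_0^t\mathcal E_{\tau,t}(f\varphi-c'h)_\tau\,d\tau .
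$$
The consumption response is $\chi=c'(\xi+h)$ off $\Gamma$ and $\chi=f\varphi$ on $\Gamma$. By (3.3), $c'h$ is locally bounded in time. The process $\xi$ is absolutely continuous, vanishes on $\Gamma$, and satisfies $\dot\xi=r\xi+f\varphi-\chi$. Proposition 5.1 will show that these formulas give the true derivative for a change in wages, which is the case $f=y$.

Put $G_\theta=e^{\eta\theta}S_\theta g$, where $g=c'/a=c^{1+\gamma}/\gamma$.

**Theorem 3.3.** *Under (2.1), $\mathbb E\chi_t=\mathcal M^f\varphi(t)+\varrho\,\iota(t)$, where $\iota(t)=\langle xaG_t\rangle\ge0$ and*
$$
\begin{aligned}
\mathcal M^f\varphi(t)&=\mu_1f(\Gamma)\varphi(t)+\int_0^\infty M^f(t,s)\varphi(s)\,ds,\\
M^f(t,s)&=\langle aG_t\,P_sf\rangle+\int_0^{s\wedge t}\big\langle\lambda_ja_{\bar\jmath}\,[G_{t-\tau}]\,[P_{s-\tau}f]\big\rangle\,d\tau .
\end{aligned}\tag{3.5}
$$
*If $f$ is nonnegative and increasing, then $M^f\ge0$, so $\mathcal M^f$ is a positive operator.*

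*Proof.* Let $Z=\xi+h$. Between switches and off $\Gamma$, the backward equation of the killed process reads
$$\dot h=rh-f\varphi-\hat\lambda_j(h_{\bar\jmath}-h_j).$$
Hence
$$\dot Z=-(c'-r)Z-\hat\lambda_j(h_{\bar\jmath}-h_j).$$
At a switch out of state $j$, $Z$ jumps by $h_{\bar\jmath}-h_j$. On $\Gamma$ it vanishes. Therefore
$$
Z_t=\mathcal E_{0,t}Z_0+\sum_{\text{switches }\tau\le t}\mathcal E_{\tau,t}(h_{\bar\jmath}-h_j)_\tau-\int_0^t\mathcal E_{\tau,t}\,\hat\lambda_j(h_{\bar\jmath}-h_j)_\tau\,d\tau .
$$
Multiply by $c'_t$ and take expectations. By the definition of $S$, $\mathbb E_\tau[\mathcal E_{\tau,t}c'_t]=aG_{t-\tau}$, evaluated at the state at time $\tau$. Thus the sum contributes $\lambda_ja_{\bar\jmath}G_{\bar\jmath}(h_{\bar\jmath}-h_j)$ per unit time. The integral contributes $-\lambda_ja_{\bar\jmath}G_j(h_{\bar\jmath}-h_j)$, since $\hat\lambda_ja_j=\lambda_ja_{\bar\jmath}$. Together they give $\lambda_ja_{\bar\jmath}[G][h]$.

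All terms are integrable, by Proposition 2.5(5) and the boundedness of $ah$ and $ax$. Adding the contribution of $\Gamma$ gives (3.5).

Finally, $g$ is nonnegative and increasing. If $f$ is too, Lemma 3.2 shows that every factor in (3.5) is nonnegative. ∎

Let $\Sigma=\{z\in\mathbb C:-\eta/\gamma<\operatorname{Re}z<\rho\}$. By (2.1), this strip contains $0$ and $r$. For $z\in\Sigma$, (3.3) shows that $e^{-zt}\iota(t)\to0$ as $t\to\infty$, and that
$$
e^{-zt}\mathcal M^f[e^{z\cdot}](t)\to\widehat M^f(z):=\mu_1f(\Gamma)+\Big\langle\lambda_ja_{\bar\jmath}\int_0^\infty e^{-z\theta}[G_\theta]d\theta\int_0^\infty e^{z\theta}[P_\theta f]d\theta\Big\rangle. \tag{3.6}
$$
For $f$ nonnegative and increasing, $\widehat M^f$ is the two-sided Laplace transform of a finite positive measure, absolutely continuous away from the origin.

### 3.3 The linearized equilibrium system

For a price perturbation $\Delta\Pi=(\Delta r,\Delta w)$, possibly random, define
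$$
\begin{aligned}
F_t&=(X^*_t-b)\Delta r_t+y_{j_t}\Delta w_t,\\
h_t&=\int_0^\infty\Big\{P_\theta\Big(x-b-\frac c{\gamma c'}\Big)\,\mathbb E_t\Delta r_{t+\theta}+P_\theta y\;\mathbb E_t\Delta w_{t+\theta}\Big\}d\theta,\\
\xi_t&=\int_0^t\mathcal E_{\tau,t}(F-c'h)_\tau\,d\tau,\qquad \mathcal J\Delta\Pi(t)=\mathbb E^1\xi_t .
\end{aligned}\tag{3.7}
$$
As before, $\chi=c'(\xi+h)$ off $\Gamma$ and $\chi=F$ on $\Gamma$.

A perturbation $v$ of capital changes prices by $\Delta r=-v/D$ and $\Delta w=\vartheta K^*v/(ND)$. Then
$$F=(d-X^*)v/D,\qquad d_j:=b+\vartheta K^*y_j/N .$$
We write $\mathcal Kv$ for the resulting $\mathcal J\Delta\Pi$. It has the form
$$\mathcal Kv(t)=\int_0^tB_\tau v^\tau(t)\,d\tau,\qquad v^\tau(s)=\mathbb E_\tau v_s\quad(s\ge\tau). \tag{3.8}$$
Here $B_\tau$ is a deterministic operator on bounded functions on $[\tau,\infty)$, and is the translate of $B_0$. It satisfies $|B_\tau v(t)|\le Ce^{-\eta(t-\tau)/\gamma}\sup|v|$. This is the continuous-time form of the "fake news" decomposition of [8].

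**Lemma 3.4.** *Let $0<\beta<\eta/\gamma$. On deterministic functions, $\mathcal K$ is an integral operator with kernel*
$$\mathcal K_\infty(t-s)+O(e^{-\beta t-(\rho+\beta)s}),\qquad|\mathcal K_\infty(u)|\le Ce^{-\beta u^+-(\rho+\beta)u^-}.$$
*The function $\mathcal Kv$ is Lipschitz with constant $C\|v\|_\infty$. For random $v$,*
$$|\mathcal Kv(t)|\le C\int_0^\infty e^{-\beta|t-s|}\|v_s\|_{L^\infty(\Omega^0)}\,ds. \tag{3.9}$$

*Proof.* Insert $P_\theta1\le Ce^{-(\rho+\beta)\theta}$ into (3.7) and use (3.2). The kernel $\mathcal K_\infty$ is obtained by extending the stationary process, and the integral in $\tau$, to $-\infty$. The remainder is the part with $\tau<0$. This gives the kernel bounds and (3.9).

The Lipschitz bound follows from $|F-c'h|\le C\|v\|_\infty$ and $\int_0^\infty|\mathcal E_{0,u+\ell}-\mathcal E_{0,u}|\,du\le\ell$. The latter holds because $\mathcal E_{0,u}\in[0,1]$ decreases in $u$. ∎

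We now express deterministic perturbations through present-value prices, as is done in [10, 26]. Write $v=D\phi'$, so that $\Delta r=-\phi'$. Then $\phi(t)$ is the change in the logarithm of the price of goods delivered at time $t$.

**Proposition 3.5.** *Let $|\phi|+|\phi'|\le Ce^{\rho t}$, and put $n=e+(1/\gamma-1)c$. Then*
$$\mathbb E\chi=\mathcal M^d\phi'+\mathcal M^n\phi+\iota\,\phi(0)-\bar c\,\phi/\gamma,\qquad \mathcal M^n1+\iota=\bar c/\gamma, \tag{3.10}$$
$$(\partial_t-r)\mathcal Kv=-(1-\vartheta)K^*\phi'-\mathbb E\chi. \tag{3.11}$$

*Proof.* Let $q=c/(\gamma c')-x$. By (3.4), $\partial_\theta P_\theta q=-P_\theta n$. Integration by parts gives
$$h_t=\int_0^\infty P_\theta(d+q)\,\phi'(t+\theta)\,d\theta=\tilde h_t-q\phi(t),$$
where
$$\tilde h_t=\int_0^\infty\{P_\theta d\;\phi'(t+\theta)+P_\theta n\;\phi(t+\theta)\}\,d\theta .$$
Set $\tilde\xi=\xi+X^*\phi$ and $\tilde\chi=\chi+c\phi/\gamma$. Off $\Gamma$,
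$$\tilde\chi=c'(\tilde\xi+\tilde h),\qquad\dot{\tilde\xi}=r\tilde\xi+d\phi'+n\phi-\tilde\chi .$$
On $\Gamma$, $\tilde\xi=0$ and $\tilde\chi=d\phi'+n\phi$. So $\tilde\chi$ is the response of Section 3.2 to the income $d\phi'+n\phi$, with $\varrho=\phi(0)$. Theorem 3.3 gives the first identity in (3.10), and $\phi\equiv1$ gives the second.

Equation (3.11) is the mean of $\dot\xi=r\xi+F-\chi$, since $\langle d-x\rangle=-(1-\vartheta)K^*$. ∎

If $\gamma\le1$, then $n$ is nonnegative and increasing. For $b=\vartheta=0$, (3.10) then says that a higher price at one date weakly raises aggregate consumption at all other dates. This is the gross substitutes property.

## 4. The determinacy analysis

Let $\widehat{\mathcal K}(z)=\int e^{-zu}\mathcal K_\infty(u)\,du$, which is analytic on $\Sigma$. The following definition is the continuous-time counterpart of the criterion in [9, 23].

**Definition 4.1.** The steady state is *determinate* if both of the following hold.

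- (D1) The function $1-\widehat{\mathcal K}(i\sigma)$, $\sigma\in\mathbb R$, does not vanish and has winding number zero.
- (D2) The equation $v=\mathcal Kv$ has no nonzero solution in $L^\infty(0,\infty)$.

We use Krein's theorem [19]. If $\mathsf k\in L^1(\mathbb R)$ and $1-\widehat{\mathsf k}(i\sigma)$ has no zero and winding number zero, then $v\mapsto v-\int_0^\infty\mathsf k(\cdot-s)v(s)ds$ is invertible on $L^\infty(0,\infty)$.

We also use the following observation. Conjugating an operator that satisfies (3.9) by a positive weight of small rate $\beta'$ changes it by $O(\beta')$ in norm. So if $I$ minus that operator is invertible for the sup norm, it is uniformly invertible for the norms
$$\|v\|_\varpi=\operatorname{ess\,sup}|v|/\varpi ,$$
over all positive weights of sufficiently small rate.

**Lemma 4.2.** *Under (D1), every bounded solution of $v=\mathcal Kv$ decays exponentially. Under (D1) and (D2), $I-\mathcal K$ is invertible on $L^\infty(0,\infty)$, and its truncations to $L^\infty(0,T)$ have uniformly bounded inverses for large $T$.*

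*Proof.* Let $\mathcal W$ be the operator on $(0,\infty)$ with kernel $\mathcal K_\infty(t-s)$. By Lemma 3.4, $\mathcal K-\mathcal W$ maps the unit ball to an equicontinuous family that is $O(e^{-\beta t})$. It is therefore compact, and $I-\mathcal K$ is Fredholm of index zero by Krein's theorem. With (D2), it is invertible.

If $v=\mathcal Kv$, then $(I-\mathcal W)v=(\mathcal K-\mathcal W)v$ decays exponentially. So does $v$, by the observation on weights.

The statement on truncations is of a classical type [16]. Suppose there are $T_k\to\infty$ and $v_k$ of norm one, supported in $[0,T_k]$, with $v_k-\mathcal Kv_k\to0$ uniformly there. Choose $t_k\le T_k$ with $|\mathcal Kv_k(t_k)|\ge1/2$. After translation and extraction, the Arzelà–Ascoli theorem gives a nonzero bounded solution of one of three equations:

- $v=\mathcal Kv$ on $(0,\infty)$, if $t_k$ stays bounded. This contradicts (D2).
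- $v=\mathcal K_\infty*(v1_{(-\infty,0)})$ on $(-\infty,0)$, if $T_k-t_k$ stays bounded. This contradicts Krein's theorem for the reflected kernel.
- $v=\mathcal K_\infty*v$ on $\mathbb R$ otherwise. This contradicts Wiener's lemma.

Thus the truncations are uniformly bounded below. Each is a compact perturbation of the identity, and hence invertible. ∎

**Theorem 4.3.** *Under (2.1) and (G), the steady state is determinate.*

*Proof.* Consider the polynomial
$$\mathsf P(z)=Dz(z-r)+(1-\vartheta)K^*z-\bar c/\gamma .$$
Take $k=k_0$ if $k_0>0$, and take $k>0$ small if $k_0=0$. By (G), $Q:=\mathsf P(-1/k)\ge0$, which also forces $1+rk>0$. With $\bar Q=Q+\bar c/\gamma$,
$$\mathsf P(z)=(1+kz)(Dz/k-\bar Q)+Q .$$
Since $k_0=d_1/e_1$ and $\bar c>0$, we have
$$k_0\ge\frac{\vartheta K^*}{wN}=\frac{d_2-d_1}{e_2-e_1}.$$
Thus $e-d/k$ is nonnegative and increasing. As $\gamma\le1$, so is $n-d/k$. The same is clear for $d/k$.

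Put $v=D\phi'$ and $\omega=\phi+k\phi'$. Proposition 3.5 becomes
$$
(\partial_t-r)(v-\mathcal Kv)=\frac Dk\,\omega'-\bar Q\,\omega+Q\phi+\mathcal M^{d/k}\omega+\mathcal M^{n-d/k}\phi+\iota\,\phi(0). \tag{4.1}
$$
By Theorem 3.3, the last four terms are positive operators applied to $\omega$ or $\phi$. By (3.10), their total mass is $\bar Q$.

*Proof of (D1).* Take $\phi=e^{zt}$, multiply (4.1) by $e^{-zt}$, and let $t\to\infty$. The function $e^{-zt}\mathcal Kv$ converges by Lemma 3.4. Its derivative converges by (3.6), and so tends to zero. For $z\in\Sigma$ with $\operatorname{Re}z>-1/k$, we obtain
$$Dz(z-r)\big(1-\widehat{\mathcal K}(z)\big)=(1+kz)\Psi(z), \tag{4.2}$$
$$\Psi(z)=\frac Dkz-\bar Q+\widehat M^{d/k}(z)+\frac{Q+\widehat M^{n-d/k}(z)}{1+kz}.$$
This domain contains $0$ and $r$. So $\Psi$ vanishes at both points, doubly if $r=0$.

The factor $1/(1+kz)$ is the Laplace transform of an exponential density. Hence
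$$\Psi(z)=\frac Dkz+\int_{\mathbb R}(e^{-zu}-1)\,\mathsf n(u)\,du,\qquad 0\le\mathsf n\in L^1 .$$
The zeros of $\Psi$ exclude $\mathsf n=0$. Thus $\Psi$ is strictly convex on the real axis, and $\operatorname{Re}\Psi(i\sigma)<0$ for $\sigma\ne0$. Strict convexity and (4.2) give $1-\widehat{\mathcal K}(0)>0$.

For $\sigma>0$,
$$1-\widehat{\mathcal K}(i\sigma)=\frac{(1+ik\sigma)\,(-\Psi(i\sigma))}{D(\sigma^2+ir\sigma)}.$$
Each of the three factors has positive real part. So the quotient does not vanish, and their principal arguments define a continuous argument of it.

As $\sigma\to\infty$, this argument tends to $\frac\pi2-\frac\pi2-0=0$. As $\sigma\to0$, it tends to a multiple of $2\pi$ of modulus at most $\pi$, hence to $0$. By conjugate symmetry, the winding number is zero.

*Proof of (D2).* Let $v=\mathcal Kv$ be bounded. Then $v$ is Lipschitz, $v(0)=0$, and $v$ decays exponentially by Lemma 4.2. Take $\phi(0)=0$. Then $\omega(0)=0$, and $\omega$ has a finite limit at infinity.

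Let $\bar\omega=\sup\omega\ge0$. Since $\phi(t)=k^{-1}\int_0^te^{-(t-s)/k}\omega(s)ds$, we also have $\phi\le\bar\omega$. So (4.1) yields
$$(\bar\omega-\omega)'\le\frac{k\bar Q}{D}\,(\bar\omega-\omega).$$
If $\omega$ attains $\bar\omega$, Gronwall's lemma shows that it stays there. Whether or not the supremum is attained, it follows that $\omega(\infty)=\sup\omega$. The same argument for $-v$ gives $\omega(\infty)=\inf\omega$. Hence $\omega\equiv0$ and $v=0$. ∎

Next we show that determinacy also controls random perturbations.

**Proposition 4.4.** *At a determinate steady state, $I-\mathcal K$ is invertible on the bounded $\mathcal G$-progressive processes, with a bound independent of the filtration.*

*Proof.* On deterministic bounded functions on $[s,\infty)$, let $\mathcal K_sv(t)=\int_s^tB_\tau v(t)d\tau$ and $\mathcal R_s=(I-\mathcal K_s)^{-1}$. These are translates of $\mathcal K$ and of $(I-\mathcal K)^{-1}$. The operator $I-\mathcal K_s$ is the adjoint of an operator on $L^1$. So $\mathcal R_s-I=\mathcal K_s\mathcal R_s$ is an integral operator, and it commutes with conditional expectations.

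Set $\mathcal N_\tau=\mathcal R_\tau B_\tau\mathcal R_\tau$. By the observation on weights, for some $\beta>0$,
$$|\mathcal N_\tau f(t)|\le Ce^{-\beta(t-\tau)}\sup|f| .$$
For $s<s'$, the definition of $\mathcal R_s$ gives
$$\mathcal R_sf-\mathcal R_{s'}f=\mathcal R_{s'}\int_s^{s'}B_\tau\mathcal R_sf\,d\tau\qquad\text{on }[s',\infty).$$
So $\mathcal R_s$ is Lipschitz in $s$, and the right side equals $\int_s^{s'}\mathcal N_\tau f\,d\tau+O((s'-s)^2)$. Summing over fine partitions and using $\mathcal R_tf(t)=f(t)$, we get
$$\mathcal R_sf(t)=f(t)+\int_s^t\mathcal N_\tau f(t)\,d\tau. \tag{4.3}$$

For a bounded progressive process $f$, define
$$v_t=f_t+\int_0^t\mathcal N_\tau f^\tau(t)\,d\tau. \tag{4.4}$$
Then $\|v\|_\infty\le C\|f\|_\infty$. By (4.3), $v^s=\mathcal R_sf^s+\int_0^s\mathcal N_\tau f^\tau d\tau$. Inserting this in (3.8) and exchanging the integrals gives
$$\mathcal Kv(t)=\int_0^t(I+\mathcal K_\tau\mathcal R_\tau)B_\tau\mathcal R_\tau f^\tau(t)\,d\tau=v_t-f_t .$$

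For uniqueness, let $v=\mathcal Kv$. Conditioning at time $s$ gives $v^s=\mathcal R_s\int_0^sB_\tau v^\tau d\tau$. Hence $\|v^s\|_\infty\le C\int_0^s\|v^\tau\|_\infty d\tau$, and $v=0$. ∎

## 5. The nonlinear analysis

We first show that (3.7) is the derivative of the household problem, uniformly in time. This uses only (2.1).

**Proposition 5.1.** *Let $\Pi$ and $\tilde\Pi$ be within $\varepsilon$ of $\Pi^*$, with $\varepsilon$ small and $|\Delta\Pi_t|\le\varpi(t)$. Let both populations start from the same $m_0$, supported in $[0,R]$, with $W(m_0,m^*)\le\varepsilon$. Then*
$$|\mathbb E^1\Delta X_t-\mathcal J\Delta\Pi(t)|\le C\varepsilon^{1/20}\varpi(t).$$

*Proof.* We shall prove that, on the event $\{|X_0-X_0^*|\le\varepsilon\}$,
$$|\Delta X_t-\xi_t|\le C\varepsilon^{1/10}\varpi(t). \tag{5.1}$$
The proposition follows by using (5.1) with $\sqrt\varepsilon$ in place of $\varepsilon$. Indeed, the remaining households have mass at most $\sqrt\varepsilon$, and they satisfy $|\Delta X|+|\xi|\le C\varpi$.

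On this event, Proposition 2.6 shows that $X$ and $\tilde X$ stay within $C\varepsilon$ of $X^*$, and that $|\mathsf c_t-c_{j_t}|\le C\varepsilon$. The $c_j$ are $\frac12$-Hölder, so both consumptions stay within $C\sqrt\varepsilon$ of the stationary one.

Put $\ell=\varepsilon^{2/5}$. By concavity, we can compare the chord in (2.4) with the chords over $[X^*_t+\ell/2,X^*_t+\ell]$ and $[0,\ell/2]$. This gives
$$\varsigma_t\ge c'_{j_t}(X_t^*+\ell)-1,\qquad\text{and}\qquad\varsigma_t\le C\ell^{-1/2}\ \text{ if }X_t^*\ge\ell. \tag{5.2}$$

*Step 1: near the constraint.* Let $z=X^*+\ell$. We claim that
$$|\Delta X_t|+|\xi_t|\le Cz_t^{1/4}\varpi(t). \tag{5.3}$$
Fix a small $z_0$, independent of $\varepsilon$. By (2.3), there is $C_1\ge1$ such that $|\Delta X|\le C_1z^{1/4}\varpi$ whenever $z\ge z_0$. Suppose that $z<z_0$ and that $|\Delta X|$ exceeds this barrier.

In state 1, (2.4) and (5.2) show that $|\Delta X|$ decays at a logarithmic rate at least
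$$c_1'(z)-Cz^{-1/4}\sim c_1'(z).$$
The barrier decays at a logarithmic rate at most
$$\frac{|s_1(z)|}{4z}+\beta_0\sim\tfrac12c_1'(z).$$
In state 2, $|\Delta X|$ grows at speed at most $C\varpi$, while the barrier grows at speed at least $C_1(\frac14s_2z^{-3/4}-\beta_0z^{1/4})\varpi$.

For small $z_0$, the barrier therefore cannot be crossed in either state. The same argument applies to $\xi$, which vanishes on $\Gamma$ and satisfies $\frac d{dt}|\xi|\le-(c'-r)|\xi|+C\varpi$ elsewhere. This proves (5.3).

*Step 2: the defect in marginal utility.* Evaluate $a,p,g,c'$ along $(X^*,j)$, and set
$$q=u'(c_t)-u'(\tilde c_t),\qquad\zeta=q+a(\Delta X+h).$$
While $X^*\ge\ell$, neither household is constrained. There $a\le C\ell^{-1/2}$, and $|q|\le C\ell^{-1/2}\varpi$ by (2.4) and (5.2). The budget equations give
$$\Delta\dot X=r\Delta X+F+gq+O(\sqrt{\varepsilon/\ell}\;\varpi). \tag{5.4}$$
Since $p/a=c/(\gamma c')$, definition (3.7) can be written
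$$(ah)_t=\mathbb E_t\int_t^\infty e^{-\rho(s-t)}\mathcal E_{t,s}(aF-p\Delta r)_s\,ds .$$
Using Lemma 2.2, equation (3.1) and this formula, we find the following drifts on $\{X^*\ge\ell\}$, up to errors $O(\sqrt\varepsilon\,\ell^{-1}\varpi)$:
$$
\begin{aligned}
q:&\quad \eta q-p\Delta r,\\
a\Delta X:&\quad(\eta+c')a\Delta X+aF+c'q,\\
ah:&\quad(\eta+c')ah-aF+p\Delta r .
\end{aligned}
$$
Their sum is $(\eta+c')\zeta$.

Let $X_t^*\ge\ell$ and $\tau=\inf\{s\ge t:X_s^*<\ell\}$. Optional stopping gives
$$\zeta_t=\mathbb E_t\big[e^{-\int_t^\tau(\eta+c')}\zeta_\tau\big]+O(\sqrt\varepsilon\,\ell^{-1}\varpi(t)).$$
At time $\tau$ the state is $(\ell,1)$. By (2.4), (5.2), (5.3) and $|ah|\le C\varpi$,
$$|\zeta_\tau|\le C\ell^{-1/4}\varpi(\tau)\le C\ell^{1/4}a_\tau\varpi(\tau).$$

For large $C_2$, the process $e^{-\int(\eta+c'-\beta_0)}(a+C_2p)$ is a supermartingale up to $\tau$. Indeed, by (2.2) and (3.1), its drift has the sign of $(\beta_0-r)a+C_2(\beta_0-c')p$, which is negative. Since $\sqrt\varepsilon/\ell=\ell^{1/4}=\varepsilon^{1/10}$, we conclude that
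$$|\zeta_t|\le C\varepsilon^{1/10}c'_t\,\varpi(t).$$

*Step 3: the error in wealth.* On $\{X^*\ge\ell\}$, (5.4) and Step 2 give
$$\tfrac d{dt}(\Delta X-\xi)=-(c'-r)(\Delta X-\xi)+O(\varepsilon^{1/10}c'\varpi).$$
On $\{X^*\le\ell\}$, the difference is $O(\varepsilon^{1/10}\varpi)$ by (5.3). It vanishes at time $0$. Since $c'\le C(c'-r-\beta_0)$, (5.1) follows. ∎

We can now give the main result. For deterministic $A$, an *equilibrium with horizon $T$* is a path $K^T$ that clears the capital market on $[0,T]$ when prices equal $\Pi^*$ after $T$. By dynamic programming, this is the problem (1.3) with the stationary value function as terminal condition, as posed in [12]. We write $m_t$ for the law of $(X_t,j_t)$ on $\Omega^1$.

**Theorem 5.2.** *Assume (2.1), and let the steady state be determinate, which is the case under (G). Fix $R>\bar x$. There are $\varepsilon_0,\varepsilon_1,\beta,C,T_0>0$, independent of the filtration, with the following properties. Let $A$ be $\mathcal G$-progressive, let $m_0$ be supported in $[0,R]$ with the stationary income marginal, and suppose that*
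$$\varepsilon:=\|A-A^*\|_\infty+W(m_0,m^*)\le\varepsilon_0 .$$

1. *There is exactly one equilibrium with $\|K-K^*\|_\infty\le\varepsilon_1$. It satisfies $\|K-K^*\|_\infty\le C\varepsilon$.*

2. *For two such sets of data, almost surely,*
$$|K_t-\tilde K_t|+W(m_t,\tilde m_t)\le Ce^{-\beta t}W(m_0,\tilde m_0)+C\operatorname*{ess\,sup}_s e^{-\beta|t-s|}\|A_s-\tilde A_s\|_{L^\infty(\Omega^0)}.$$
*In particular, if $A\equiv A^*$, the transition converges exponentially to the steady state.*

3. *If $A$ is deterministic and $T\ge T_0$, there is exactly one equilibrium $K^T$ with horizon $T$ within $\varepsilon_1$ of $K^*$. It satisfies $|K_t^T-K_t|\le C\varepsilon e^{-\beta(T-t)}$ on $[0,T]$.*

4. *Let $m_0=m^*$. For a bounded deterministic profile $\varphi$, the impulse response*
$$\mathcal I\varphi=\lim_{\theta\to0}\frac{K[A^*+\theta\varphi]-K^*}{\theta}$$
*exists in the sup norm. Suppose that $A_t-A^*=\int_{[0,t]}\varphi(t-s)\,dM_s$, where $M$ is a $\mathcal G$-martingale with finite second moments and $M_{0-}=0$. Then, uniformly in time and almost surely,*
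$$K_t=K^*+\int_{[0,t]}\mathcal I\varphi(t-s)\,dM_s+O(\varepsilon^{21/20}).$$

*Proof.* Let $\Phi(K,A,m_0)_t=\mathbb E^1X_t-b$, where $X$ is optimal for the prices generated by $(K,A)$. Let $\mathcal L$ be $\mathcal J$ composed with the derivative of prices with respect to $A$.

Prices are smooth functions of $(K,A)$. So, for arguments within $\varepsilon'$ of the steady state, Proposition 5.1 gives
$$
\|\Phi(K,A,m_0)-\Phi(\tilde K,\tilde A,m_0)-\mathcal K\Delta K-\mathcal L\Delta A\|_\varpi\le C\varepsilon'^{1/20}\big(\|\Delta K\|_\varpi+\|\Delta A\|_\varpi\big). \tag{5.5}
$$
By (2.3), changing $m_0$ to $\tilde m_0$ changes $\Phi_t$ by at most $e^{-2\beta_0t}W(m_0,\tilde m_0)$.

*Part 1.* By Proposition 4.4 and (5.5), the map
$$K\mapsto K-(I-\mathcal K)^{-1}\big(K-\Phi(K,A,m_0)\big)$$
has Lipschitz constant at most $\frac12$ on the ball of a small radius $\varepsilon_1$ around $K^*$. It moves the center by at most $C\varepsilon$. For small $\varepsilon_0$, the contraction principle gives the claim.

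*Part 2.* Let $\mathsf r=K-\Phi(K,A,m_0)$ denote the residual. Use the weighted bound for $(I-\mathcal K)^{-1}$, and absorb the term $\|\Delta K\|_\varpi$ on the right of (5.5), having chosen $\varepsilon_1$ small enough. For positive weights of a small rate $\beta$, we obtain
$$\|\Delta K\|_\varpi\le C\big(\|\Delta\mathsf r\|_\varpi+\|\Delta A\|_\varpi+W(m_0,\tilde m_0)\,\|e^{-\beta t}\|_\varpi\big). \tag{5.6}$$
To know that the absorbed term is finite, first use the weight $\max(\varpi,1/k)$, and then let $k\to\infty$.

For two equilibria the residuals vanish. Take as $\varpi$ the right side of the inequality in part 2, which is a weight of rate $\beta$. This bounds $\Delta K$, and (2.3) then bounds $W(m_t,\tilde m_t)$.

*Part 3.* Repeat the contraction argument on $L^\infty(0,T)$, using the truncated inverses of Lemma 4.2. Then extend $(K^T,A)$ by $(K^*,A^*)$ after $T$. The residual and the change in $A$ vanish on $[0,T]$ and are $O(\varepsilon)$ afterwards. Apply (5.6) with $\varpi(t)=e^{-\beta(T-t)^+}$.

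*Part 4.* By (5.5) with $\varepsilon'=C\varepsilon$,
$$K-K^*=(I-\mathcal K)^{-1}\mathcal L(A-A^*)+O(\varepsilon^{21/20}).$$
In particular $\mathcal I=(I-\mathcal K)^{-1}\mathcal L$ on deterministic profiles.

If $f_t=\int_{[0,t]}\varphi(t-s)dM_s$, its forecasts are $f^\tau(t)=\int_{[0,\tau]}\varphi(t-s)dM_s$. The operator $\mathcal L$ has the form (3.8). So the stochastic Fubini theorem gives
$$\mathcal Lf(t)=\int_{[0,t]}\mathcal L\varphi(t-s)\,dM_s .$$
By (4.3) and (4.4), the same identity holds for $(I-\mathcal K)^{-1}$. Composing the two proves the formula. ∎

**Remark 5.3.** The filtration may carry signals unrelated to productivity. If $A$ is deterministic, the deterministic transition is an equilibrium for every filtration. Part 1 therefore excludes sunspot equilibria that stay near the steady state.

## 6. Examples

**Economies without borrowing.** Let $b=0$. For the fixed wage, $k_0=0$ and (G) means $\gamma\le1$. For the competitive wage,
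$$k_0=\frac{K^*}{wN},\qquad D=\frac{wNk_0^2}{\alpha},\qquad1+rk_0=\frac{\bar c}{wN},$$
so (G) means $\alpha\le\gamma\le1$. With logarithmic utility, Theorem 5.2 thus applies to both closures, for all values of the other parameters in (2.1)(i).

**An economy with borrowing.** Take the fixed wage and the values used in [12]:
$$b=0.15,\quad y_1=0.1,\quad y_2=0.5,\quad\lambda_1=\lambda_2=0.4,\quad\alpha=0.35,\quad\delta=0.1,\quad A^*=1 .$$
Let $\rho\le0.05$. Any steady state has $-0.1<r<0.05$. Hence $k_0\le1.63$, $D(1+rk_0)\ge8.5K^*$ and $\bar c\le0.39K^*$. So (G) holds for $1/5\le\gamma\le1$. It does not cover the values $\gamma=2$ and $\gamma=4$ simulated in [12].

**Risk aversion above one.** Determinate steady states exist for every $\gamma$. With the fixed wage, keep $r$, $\delta$ and the household parameters fixed, let $\alpha\to1$, and adjust $A^*$. Then $D\to\infty$, so $\|\mathcal K\|<1$ and $|\widehat{\mathcal K}(i\sigma)|<1$ eventually. However, Theorem 4.3 does not extend to any $\gamma>1$.

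**Proposition 6.1.** *For every $\gamma>1$ there is an economy with $b=0$ and competitive wage that has a steady state satisfying (2.1) and violating (D1).*

*Proof.* We use a rare disaster state, as does [25]. Take $y_2=1$, $y_1=\lambda_2=\lambda$ and $\lambda_1=\sqrt\lambda$, and let $\lambda\to0$. Fix $r\in(-\rho/(\gamma-1),0)$, so that $\kappa>0$, and normalize $w=1$.

By the proof of Proposition 2.5, $s_2(0)=0$ would imply $\eta+\lambda\ge\lambda^{1-\gamma}$. So $\bar x>0$ for small $\lambda$, and
$$c_1(\bar x)=(1+r\bar x)(1+\eta/\lambda)^{-1/\gamma}.$$
Since $c_1(\bar x)\ge\kappa\bar x$, we get $\bar x\to0$ and $c_1(\bar x)\sim(\lambda/\eta)^{1/\gamma}$. This is much larger than $y_1$.

By (2.2), consumption in state 1 falls at a rate between $\eta/\gamma$ and $(\eta+\lambda_1)/\gamma$ until it reaches $y_1$. Integrating the budget along this path gives $\bar x\sim c_1(\bar x)/\kappa$.

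In state 2, wealth approaches $\bar x$ at rate at least $\eta/\gamma$. The spells in that state become long, and their share of time tends to one. So mean wealth per unit of labor income satisfies
$$\mathsf k(r)\sim\frac{\lambda^{1/\gamma}}{\eta^{1/\gamma}\kappa}.$$

Take $\delta>\rho/(\gamma-1)$ and set $H(r)=(r+\delta)\mathsf k(r)$. By homogeneity in the wage, $r$ is a steady-state rate exactly when $H(r)=\alpha/(1-\alpha)$. Since $\kappa\to0$ as $r\downarrow-\rho/(\gamma-1)$, there are $r_1<r_2$ and a small $\lambda$ with $H(r_1)>H(r_2)$ and $H>0$ on $[r_1,r_2]$.

Apply Proposition 5.1 to constant prices and let $t\to\infty$. This shows that $H$ is differentiable, and that at a steady state
$$1-\widehat{\mathcal K}(0)=\frac{K^*H'(r)}{DH(r)}.$$
Choose $r\in(r_1,r_2)$ with $H'(r)<0$, and choose $\alpha$ to make it a steady-state rate. The function $1-\widehat{\mathcal K}(i\sigma)$ is negative at $0$, tends to $1$ at infinity, and is conjugate symmetric. It therefore vanishes somewhere or has odd winding number. ∎
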